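\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EV}{\mathbb{EV}}
\newcommand{\Pb}{\mathbf{P}}

\title{Competing for External Validity:\\ Equilibrium Conviction in RCTs with Multiple Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finan and Pouzo weight the prior sources of a sequential experiment by their posterior probabilities, and read the weights as measures of external validity. We ask what experts report when they compete for these weights. With $n$ equally informed experts and $k$ treatment effects sharing one weight, the game has a unique equilibrium in location-equivariant strategies. Means are honest, but every conviction is multiplied by a factor $\lambda^*>1$. This factor lies within one of the effective number of sources and is of order $n^{2/(k+2)}$, uniformly in $n$ and $k$. For treatment-by-treatment weights, $\lambda^*\sim(2n^2)^{1/3}$. Reports become honest if and only if $k/\log n\to\infty$. Exaggeration lowers the expected external validity of every source, yet raises that of the pooled prior. In large panels it also destroys the error control of the threshold stopping rule, and we show how to restore it.
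\end{abstract}

\section{Introduction}

\citet{FP} show how a policymaker can bring several sources of prior information into an adaptive experiment. Each source supplies a mean and a precision, which they call its conviction. As outcomes arrive, Bayes' rule moves weight toward the sources that fit them, and the long-run weights rank the sources by external validity. Expert opinions are among the intended sources.

The conviction of a past experiment is a sample size, which can be verified. The conviction of an expert is a number that she chooses, knowing that it affects her influence and her measured validity. What will she report? And is the policymaker harmed if she takes the reports at face value? This paper answers both questions for a panel of any size.

\paragraph{Setup} Each of $n$ experts observes an independent Gaussian signal of the average outcomes. She reports a Gaussian prior so as to maximize her expected long-run weight. One weight covers $k$ unknown averages. The main model of Finan and Pouzo has $k=1$, and their general learning model uses one weight for all treatments. We also let the policymaker temper Bayes' rule by raising likelihoods to a power $b\le 1$.

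\paragraph{Performance Criteria} We study the distance between reports and beliefs, the external validity of the pooled prior, and the probability of adopting the wrong treatment.

\paragraph{Main Findings} In the unique equilibrium, each expert reports her true mean and multiplies her true precision by a factor $\lambda^*>1$. Under Bayes' rule, this factor is the only one at which the expected Herfindahl index of the weights equals the expected weighted squared bias of the sources, measured in units of signal variance. If $H^*$ denotes that index, then for all $n$ and $k$,
\[
\lambda^*<1/H^*<\lambda^*+1 .
\]
Thus experts overstate their information by about the effective number of sources that the policymaker ends up using. As $n\to\infty$, uniformly in $k$,
\[
\frac k2\Big(\log\lambda^*+\frac1{\lambda^*}-1\Big)+\log\lambda^*=(1+o(1))\log n .
\]
For $k=1$ we obtain the sharper statement $\lambda^*\sim(2n^2)^{1/3}$. Any tempering, however slight, keeps the factor bounded.

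Exaggeration makes each source less externally valid on average. Even so, for every $n$ and $k$ the pooled prior is more externally valid on average than it would be under honesty. The harm falls on the stopping rule, whose cutoff is computed from reported convictions. With many experts, the experiment stops at the first permitted instance whatever the tolerance level, and the probability of a mistake can be arbitrarily close to one half. Adding the between-source variance to the cutoff restores an exponential bound.

\paragraph{Contributions to the Literature} The paper connects with three lines of work. The first concerns experts who maximize their posterior weight in an opinion pool. This objective is due to \citet{BD88,BD89}, who show that honesty is generally not optimal and derive an expert's best report given her beliefs about the outcome and her rivals' reports. We solve for the equilibrium among privately informed experts. We know of no earlier result on how the distortion scales with the size of such a pool.

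The second concerns contests between point forecasters \citep{OS06}. In a symmetric location model without prior information, which is our information structure, \citet{OS05} find that honest point forecasts are an equilibrium. Our experts also report honest means, so the whole distortion lies in a quantity that those contests do not elicit. \citet{LGP} show that competition can improve an average of point forecasts. Proposition \ref{pro:pool} is a counterpart for pooled distributions.

The third concerns contests over binary events. \citet{LW} show that two rivals exaggerate toward zero or one. For many events, the sharpest results we know cover separate extremes. \citet{FGTW} prove approximate truthfulness of multiplicative weights at small learning rates. \citet{MTHF} prove it for two winner-take-all contestants who face enough uncertainty, and show that it can fail when one contestant is far ahead. \citet{FHMT} show that equilibrium reports are extreme when contestants greatly outnumber the possible outcomes. Our Gaussian model does not nest theirs, but in it we can cover the range between these extremes. We find the exact equilibrium for every number of experts, every number of questions and every learning rate up to that of Bayes' rule, together with a necessary and sufficient condition for approximate honesty under Bayes' rule.

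Our proofs use variation-diminishing arguments \citep{Karlin}, and the convexity of a player's share in her rivals' actions, as in the socially concave games of \citet{EMN}. The weights form a Gibbs measure of the kind studied by \citet{Derrida}, and the analysis for growing $k$ draws on ideas from that model.

\paragraph{Organization of the Paper} Section \ref{sec:setup} defines the game, Section \ref{sec:results} states and discusses the results, and Section \ref{sec:conclusions} draws lessons for design. The appendix contains the proofs.

\section{Setup}\label{sec:setup}

The model has two parts: the way the policymaker (PM) weights her sources, and the game that this induces among them.

\subsection{The Gaussian Learning Model}

There are $k\ge1$ cells, such as treatments, with average outcomes $\theta\in\mathbb R^k$. Source $o\in\{1,\dots,n\}$, where $n\geq 2$, reports independent priors $N(\zeta^o(j),1/\nu^o(j))$ for the cells $j=1,\dots,k$. The PM treats outcomes as Gaussian with unit variance. Suppose that by instance $t$ cell $j$ has $N_t(j)$ observations with average $\bar Y_t(j)$. Write $\phi(\cdot;\zeta,v)$ for the $N(\zeta,v)$ density. The weight of source $o$ is
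\begin{equation}\label{eqn:finite}
\alpha^o_t\ \propto\ \prod_{j=1}^k\phi\Big(\bar Y_t(j);\,\zeta^o(j),\,\frac1{\nu^o(j)}+\frac1{N_t(j)}\Big)^{b},\qquad b\in(0,1].
\end{equation}
For $b=1$ this is the posterior probability of the source \citep[Lemma B.1, applied to each cell]{FP}. If every cell is sampled infinitely often, the weights converge to
\begin{equation}\label{eqn:alpha}
\alpha^o=\frac{e^{b\,\EV(o)/2}}{\sum_{o'}e^{b\,\EV(o')/2}},\qquad
\EV(o):=\sum_{j=1}^k\Big(\log\nu^o(j)-\nu^o(j)\big(\zeta^o(j)-\theta(j)\big)^2\Big).
\end{equation}
The summands are the \textbf{degrees of external validity} defined by Finan and Pouzo. The limit does not depend on how treatments are assigned.

\subsection{The Reporting Game}

\begin{assumption}
Expert $o$ privately observes $s^o=\theta+\varepsilon^o/\sqrt\kappa$, where $\kappa>0$ is known to the experts and the $\varepsilon^o$ are IID $N(0,I_k)$. The experts have a flat prior on $\theta$.
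\end{assumption}

After any signal, an expert therefore regards $\varepsilon^1,\dots,\varepsilon^n$ as IID standard Gaussian, and her belief about $\theta$ is $N(s^o,I_k/\kappa)$.

\begin{definition}
A \textbf{strategy} is a pair $(a,\nu)\in\mathbb R^k\times(0,\infty)^k$, under which the expert reports $\zeta^o=s^o+a$ and $\nu^o=\nu$. Her payoff is $E[\alpha^o]$. The \textbf{$\lambda$-report} has $a=0$ and $\nu(j)=\lambda\kappa$ for all $j$. The honest report is the $1$-report.
\end{definition}

These strategies are exactly the reporting rules that are equivariant to changes in the origin of the outcomes. Strategies may be randomized, and correlated across experts, independently of the signals. Equivariance matters only for uniqueness. After a given signal every Gaussian report corresponds to some $(a,\nu)$, so our equilibrium withstands deviations to arbitrary reporting rules.

Let $R_o:=\|\varepsilon^o\|^2$. If everyone makes the $\lambda$-report, then $\alpha^o\propto e^{-b\lambda R_o/2}$. For this profile define
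\[
H(\lambda):=E\sum_o(\alpha^o)^2,\qquad U(\lambda):=\frac1k\,E\sum_o\alpha^oR_o .
\]
The first is the expected Herfindahl index, so $1/H$ is an \textbf{effective number of sources}. The second is the expected \textbf{weighted squared bias} per cell, in units of $1/\kappa$.

\section{Analytical Results}\label{sec:results}

We begin with the reason that experts exaggerate. At a symmetric profile, the derivative of expert 1's payoff with respect to her own $\log\lambda$ is
\begin{equation}\label{eqn:foc}
\frac b2\,E\big[\alpha^1(1-\alpha^1)(k-\lambda R_1)\big].
\end{equation}
Her report matters only when she is in contention, that is, when $\alpha^1(1-\alpha^1)$ is not small. She therefore reports the precision that her signal has conditional on being in contention. The more rivals she has, the luckier she must be for this to happen.

Integration by parts turns \eqref{eqn:foc} into a monotone function of $\lambda$. The main difficulty is to show that its zero is globally optimal, because payoffs are not concave in the reported parameters. We do this by proving that the marginal value of reported density is unimodal in the distance from the expert's signal (Lemma \ref{lem:unimodal}).

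\subsection{Equilibrium Reports}

\begin{proposition}\label{pro:eq}
For any $n\ge2$, $k\ge1$ and $b\in(0,1]$, the equation
\begin{equation}\label{eqn:eq}
U(\lambda)=1-b+bH(\lambda)
\end{equation}
has a unique positive solution $\lambda^*$, and $\lambda^*>1$. Moreover:
\begin{enumerate}
\item The $\lambda^*$-report earns at least $1/n$ against any strategies of the other experts, correlated or not. It earns strictly more unless all of them make the $\lambda^*$-report almost surely.
\item The profile of $\lambda^*$-reports is the unique Nash equilibrium and the unique coarse correlated equilibrium.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:eq}. \end{proof}

Under Bayes' rule, equation \eqref{eqn:eq} reads $U=H$. Part 1 shows that the prediction does not rest on coordination, since an expert secures an equal share without forecasting her rivals' strategies. It also shows that honest experts lose weight to exaggerating ones who are no better informed.

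\subsection{The Degree of Exaggeration}

The next result ties the exaggeration factor to the concentration of the PM's weights.

\begin{proposition}\label{pro:H}
Let $H^*:=H(\lambda^*)$. For any $n\geq 2$, $k\geq 1$ and $b\in(0,1]$,
\[
\frac{1-H^*}{1-b+bH^*}<\lambda^*<\frac1{1-b+bH^*}.
\]
In particular, if $b=1$ then $\lambda^*<1/H^*<\lambda^*+1$.
\end{proposition}
\begin{proof} See Appendix \ref{app:size}. \end{proof}

For example, if the effective number of sources is ten, each expert claims between nine and ten times the information she has. This holds whatever the values of $n$, $k$ and $\kappa$. We now express $\lambda^*$ in terms of primitives. Let
\[
J(u):=\tfrac12(u-1-\log u).
\]

\begin{proposition}\label{pro:size}
Let $b=1$.
\begin{enumerate}
\item For all $n$ and $k$, $\ \frac14\,n^{2/(k+2)}<\lambda^*<e\,n^{2/(k+2)}$.
\item For fixed $k$, $\ \lambda^*\sim(2^kn^2)^{1/(k+2)}$ as $n\to\infty$.
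\item For all $n$ and $k$, $\ kJ(1/\lambda^*)+\log\lambda^*<\log n$. The ratio of the two sides tends to one as $n\to\infty$, uniformly in $k$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:size}. \end{proof}

The term $kJ(1/\lambda^*)$ is the Kullback--Leibler divergence of an expert's report from her belief. When $n$ and $k$ are both large, she therefore claims about $\log n$ nats that she does not have, which is the information in learning that she is the best of $n$. The results give the PM two ways to limit exaggeration.

\begin{corollary}\label{cor:remedies}
\begin{enumerate}
\item Let $b=1$. Along any sequence of pairs $(n,k)$, $\lambda^*\to1$ if and only if $k/\log n\to\infty$. If in addition $n\to\infty$, then $\lambda^*-1\sim2\sqrt{(\log n)/k}$.
\item Let $b<1$. Then $\lambda^*<1/(1-b)$ for all $n$ and $k$, and $\lambda^*\to1/(1-b)$ as $n\to\infty$ with $k$ fixed.
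\end{enumerate}
\end{corollary}
\begin{proof} See Appendix \ref{app:size}. \end{proof}

By part 2, Bayes' rule is the smallest learning rate at which exaggeration is unbounded.

\subsection{External Validity of the Pooled Prior}

From here on $b=1$. Under the $\lambda$-report, $E[\EV(o)]=k(\log(\lambda\kappa)-\lambda)$. This is largest under honesty, and for fixed $k$ its equilibrium value tends to $-\infty$ as the panel grows. The PM, however, updates the equally weighted mixture of the reports. Since $\EV(o)$ is twice the log prior density at $\theta$ plus $k\log2\pi$, the corresponding measure for the mixture is
\[
\overline{\EV}:=2\log\Big(\frac1n\sum_o e^{\EV(o)/2}\Big).
\]
Let $\mathcal V(\lambda)$ be its expectation when everyone makes the $\lambda$-report.

\begin{proposition}\label{pro:pool}
\begin{enumerate}
\item For all $n$ and $k$, $\mathcal V$ is strictly increasing on $[1,\lambda^*]$.
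\item Every strategy profile has $E[\overline\EV]\le k\log\kappa$. As $n\to\infty$ with $k$ fixed,
\[
\mathcal V(\lambda^*)\to k\log\kappa\qquad\text{and}\qquad\mathcal V(1)\to k\log(\kappa/2).
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:PM}. \end{proof}

A mixture of honest reports counts signal noise twice, once in the dispersion of the means and once in the width of each component. Competition shrinks the components. In a large panel, this does as well as dictating the experts' strategies.

\subsection{Mistakes at the Stopping Time}

Consider treatments $d=0,\dots,M$ with independent $N(\theta(d),1)$ outcomes, and suppose that $\Delta:=\theta(M)-\max_{d<M}\theta(d)>0$. Each treatment has its own weights, and an expert maximizes the sum of her expected long-run weights. Proposition \ref{pro:eq} then applies to each treatment with $k=1$.

The PM assigns the treatments equally often, in a fixed order, during the first $B$ instances. Afterwards she may use any assignment rule. Let $\zeta^o_t(d)$ be the posterior mean of source $o$, and let $\zeta^\alpha_t(d):=\sum_o\alpha^o_t(d)\zeta^o_t(d)$. The threshold rule of \citet[Example 1]{FP}, with parameter $\gamma>0$, stops at the first $t\ge B$ at which some $d$ satisfies
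\begin{equation}\label{eqn:stop}
\zeta^\alpha_t(d)-\zeta^\alpha_t(d')>c_t(d)+c_t(d')\ \ \forall d'\ne d,\qquad
c_t(d):=\gamma\sqrt t\sum_o\frac{\alpha^o_t(d)}{N_t(d)+\nu^o(d)},
\end{equation}
and it adopts that $d$. Let $\tau$ be the stopping time, and let $\mathcal E_t$ be the event that $\tau=t$ and the adopted treatment is not $M$.

\begin{proposition}\label{pro:stop}
Fix $\theta,\kappa,\gamma$ and $t\geq B$, and let $n\to\infty$.
\begin{enumerate}
\item Under honest reports, $\limsup\Pb(\mathcal E_t)\le(M+1)e^{-\gamma^2/8}$.
\item Under equilibrium reports, $\Pb(\tau=B)\to1$. If $M=1$, then
\[
\Pb(\mathcal E_B)\to\Phi\big(-\Delta(B/2+\kappa)/\sqrt B\big),
\]
where $\Phi$ is the standard Gaussian distribution function.
\item Replace the cutoff in \eqref{eqn:stop} by
\[
\tilde c_t(d):=c_t(d)+\gamma\sqrt t\sum_o\alpha^o_t(d)\big(\zeta^o_t(d)-\zeta^\alpha_t(d)\big)^2 .
\]
Then $\limsup\Pb(\mathcal E_t)\le(M+1)e^{-\gamma^2/2}$ under both honest and equilibrium reports.
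\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:PM}. \end{proof}

Finan and Pouzo prove an exponential bound in $\gamma^2$ for sources that are unbiased or biased in a favorable direction. Part 1 shows that such a bound survives in a large panel of noisy but honest experts. The limit in part 2 does not involve $\gamma$. With $B=100$, $\kappa=10$ and $\Delta=0.1$ it is $\Phi(-0.6)\approx0.27$, and it approaches one half as $\Delta\downarrow0$. The cutoff in part 3 is $\gamma\sqrt t$ times the full posterior variance familiar from model averaging \citep{HMRV}. The PM can compute it without knowing $\kappa$ or whether the experts are strategic.

\begin{remark}\label{rem:finite}
The proof uses only one property of equilibrium convictions, namely that they diverge. This property is not special to long-run scoring. Suppose that $k=1$ and experts are paid the weight \eqref{eqn:finite} after a fixed number $N$ of observations. Then for any $\bar\lambda<\infty$ and all large $n$, no common $\lambda$-report with $\lambda\le\bar\lambda$ is an equilibrium, because each expert gains by raising her conviction (see Appendix \ref{app:PM}). $\triangle$
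\end{remark}

\section{Conclusions}\label{sec:conclusions}

When sources are experts who value their weight, reported conviction reflects the size of the panel as well as what they know. A PM who wants credible convictions should share one weight across many more than $\log n$ cells, or temper the weights. A PM who wants a good pooled prior can let the experts exaggerate, provided that her stopping rule accounts for their disagreement.

Our analysis assumes equally informed experts, independent signals and a flat prior. Unequal precision and shared information would introduce motives to hedge and to differentiate, and we leave those cases open.

\appendix
\begin{center}\Large Appendix\end{center}

\section{Notation and Elementary Facts}\label{app:notation}

Unless stated otherwise, everyone makes the $\lambda$-report. Put
\[
w:=b\lambda,\qquad X_o:=R_o/2,\qquad Z_o:=-wX_o,\qquad Q_o:=e^{Z_o},\qquad S:=\sum_{o\ge2}Q_o .
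\]
We drop the index when $o=1$. The variable $X$ is Gamma$(k/2)$, and $X_+$ denotes a Gamma$(k/2+1)$ variable. For bounded $\varphi$ with bounded derivative, integration by parts gives
\begin{equation}\label{eqn:stein}
E[(X-k/2)\varphi(X)]=E[X\varphi'(X)]=\tfrac k2E[\varphi'(X_+)].
\end{equation}
Let $\Psi(z):=E[e^z/(e^z+S)]$ and $\psi:=\Psi'$. Then $E[\alpha^o\mid X_o]=\Psi(Z_o)$ and $E[\alpha^o(1-\alpha^o)\mid X_o]=\psi(Z_o)$. Define
\[
G(\lambda):=U(\lambda)-(1-b+bH(\lambda)).
\]

We say that $\varphi$ \emph{crosses once} at $z_0\in[-\infty,\infty]$ if it is positive to the left of $z_0$ and negative to the right. If $z_0$ is finite and $\Lambda$ is non-increasing, then $\varphi\cdot(\Lambda-\Lambda(z_0))\ge0$. Hence, for a continuous random variable $V$,
\begin{equation}\label{eqn:sc}
E[\varphi(V)\Lambda(V)]\ge\Lambda(z_0)E[\varphi(V)],
\end{equation}
with strict inequality unless $\Lambda(V)$ is almost surely constant.

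\section{Proof of Proposition \ref{pro:eq}}\label{app:eq}

We need four lemmas, which are proved after the proposition.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $G$ is continuous and strictly decreasing, and it has a zero $\lambda^*$.
\item $G(\lambda)=(bn/k)\,E[\psi(Z)(k-\lambda R)]$.
\item $\lambda^*>1$.
\item $U(\lambda)>1/(1+w)$ for all $\lambda$, and $\lambda<1+w$ for $\lambda\le\lambda^*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:unimodal}
Suppose $1<\lambda<\min\{n,1+w\}$, and let $\xi:=(\lambda-1)/w\in(0,1)$. Then $g(z):=e^{-\xi z}\Psi(z)$ and $h(z):=e^{-\xi z}\psi(z)$ are bounded with bounded derivatives, and $h'$ crosses once.
\end{lemma}

\begin{lemma}\label{lem:U}
$\lambda^*<n$, and $\lambda U(\lambda)<1$ for all $\lambda\in(1,\lambda^*]$.
\end{lemma}

\begin{lemma}\label{lem:tangent}
Let $\lambda=\lambda^*$. For $\lambda'>0$ put $D:=(\lambda'/\lambda)^{k/2}e^{-(\lambda'-\lambda)X}$. Then $E[\psi(Z)(D-1)]<0$ whenever $\lambda'\ne\lambda$.
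\end{lemma}

\begin{proof}[Proof of Proposition \ref{pro:eq}]
The claims about equation \eqref{eqn:eq} are in Lemma \ref{lem:basic}. For part 1, let expert 1 make the $\lambda^*$-report, and condition on the realized strategies of the others.

\textsc{Step 1.} Suppose rival $o$ uses $(a,\nu)$, and let $\lambda_o\kappa$ be the geometric mean of $\nu(1),\dots,\nu(k)$. Each upper level set of $\varepsilon^o\mapsto\EV(o)$ is an ellipsoid. It has the same volume as the corresponding level set under the $\lambda_o$-report, which is a centered ball. Among sets of a given volume, the centered ball uniquely maximizes standard Gaussian measure. So switching to the $\lambda_o$-report makes $\EV(o)$ stochastically larger, and strictly so if the strategy changes. The scores are independent and $\alpha^1$ is strictly decreasing in each rival's score. It therefore suffices to consider rivals who make $\lambda_o$-reports.

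\textsc{Step 2.} Let $\alpha^o$ and $Q_o$ refer to the profile of $\lambda^*$-reports. Define $D_o$ as in Lemma \ref{lem:tangent}, using $X_o$ and $\lambda'=\lambda_o$. By convexity of $x\mapsto Q_1/(Q_1+x)$ and the inequality $D_o^b-1\le b(D_o-1)$, expert 1's weight satisfies
\[
\frac{Q_1}{Q_1+\sum_{o\ge2}Q_oD_o^b}\ \ge\ \alpha^1-b\sum_{o\ge2}\alpha^1\alpha^o(D_o-1).
\]
By symmetry among the experts other than $o$, $E[\alpha^1\alpha^o\mid X_o]=\psi(Z_o)/(n-1)$. Her payoff is thus at least
\[
\frac1n-\frac b{n-1}\sum_{o\ge2}E[\psi(Z_o)(D_o-1)],
\]
and Lemma \ref{lem:tangent} gives part 1.

\textsc{Step 3.} Payoffs sum to one. If one expert deviates from the profile of $\lambda^*$-reports, each of the others earns more than $1/n$, so she earns less. The profile is therefore an equilibrium. In any coarse correlated equilibrium, each expert earns at least what she would earn by switching to the $\lambda^*$-report, which is at least $1/n$. All these inequalities must be equalities. By part 1, every expert's rivals make the $\lambda^*$-report almost surely.
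\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(1) Almost surely, $\ell(w):=\log\sum_oe^{-wX_o}$ is strictly convex. Hence $\sum_o\alpha^oX_o=-\ell'(w)$ is strictly decreasing and $\sum_o(\alpha^o)^2=e^{\ell(2w)-2\ell(w)}$ is strictly increasing. By dominated convergence $U$ and $H$ are continuous, $G(0+)=b(1-1/n)>0$, and $G(\infty)=E[\min_oR_o]/k-1<0$.

(2) Applying \eqref{eqn:stein} to $\varphi(x)=\Psi(-wx)$ gives $k(1-U)=wnE[R\psi(Z)]$. Also $nE[\psi(Z)]=1-H$. So $(bn/k)E[\psi(Z)(k-\lambda R)]=b(1-H)-(1-U)=G$.

(3) Let $\lambda=1$ and $\bar R:=n^{-1}\sum_oR_o$. Since $\alpha^o+\alpha^{o'}\le1$ for $o\neq o'$, the numbers $\alpha^o(1-\alpha^o)$ are weakly ordered like the $\alpha^o$, and hence like the $k-R_o$. By Chebyshev's sum inequality,
\[
\frac kb\,G(1)=E\sum_o\alpha^o(1-\alpha^o)(k-R_o)\ge E\Big[\Big(1-\sum_o(\alpha^o)^2\Big)(k-\bar R)\Big].
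\]
The $R_o$ are IID gamma, so $\bar R$ is independent of the ratios $R_o/\bar R$. Given the ratios, both factors are strictly decreasing in $\bar R$, and the second has mean zero. Thus $G(1)>0$.

(4) Tilting the law of $R$ by $e^Z$ gives mean $k/(1+w)$. Both $e^{-z}\Psi(z)=E[1/(e^z+S)]$ and $e^{-z}\psi(z)=E[S/(e^z+S)^2]$ are strictly decreasing in $z$. So tilting by $\Psi(Z)$ or by $\psi(Z)$ gives a strictly larger mean. The first of these means is $kU$. By (2), the second is at most $k/\lambda$ when $G(\lambda)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unimodal}]
We have $|\psi'|\le\psi\le\Psi\le e^{\xi z}E[S^{-\xi}]$. The sum $S$ is at least the geometric mean of its terms, so $E[S^{-\xi}]\le(E[e^{(\lambda-1)X/(n-1)}])^{n-1}$, which is finite because $\lambda<n$. This proves the boundedness claims.

\textsc{Step 1.} Let $F(z):=E[\exp(-e^{-z}Q)]$. This is the distribution function of $Z$ plus an independent standard Gumbel variable. Put $f:=F'$, $m:=(F^{n-1})'$ and $K(y):=\exp(y-e^y)$. Then
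\[
\Psi(z)=\int_0^\infty e^{-v}E[\exp(-ve^{-z}S)]\,dv=(K*F^{n-1})(z),
\]
so $e^{\xi z}h'(z)=(K*(m'-\xi m))(z)$.

Suppose that $m'-\xi m$ crosses once at $y_0$. If $y_0$ is infinite, $h'$ has constant sign. If $y_0$ is finite, the ratio $K(z-y)/K(z-y_0)$ is strictly decreasing in $z$ for $y<y_0$ and strictly increasing for $y>y_0$. Then $e^{\xi z}h'(z)/K(z-y_0)$ is strictly decreasing. In both cases $h'$ crosses once. Writing $A_f:=f'/f$ and $A_F:=f/F$, it remains to show that
\begin{equation}\label{eqn:logder}
m'/m-\xi=A_f+(n-2)A_F-\xi
\end{equation}
crosses once.

\textsc{Step 2: $k\ge2$.} Here $Z$ has a log-concave density. Log-concavity is preserved by convolution and by passing to the distribution function \citep{Prekopa}, so $A_f$ and $A_F$ are non-increasing. The function \eqref{eqn:logder} is real analytic, and it is not constant because $m$ is a density on $\mathbb R$. It is therefore strictly decreasing.

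\textsc{Step 3: $k=1$.} Now $f$ is not log-concave. We first show that $A_f$ rises and then falls. The density of $Q$ is $p(q)\propto q^{1/w-1}(\log(1/q))^{-1/2}$ on $(0,1)$. For $q>0$, let $p_1(q):=\int_0^qu\,p(u)\,du$ and $\rho(q):=q^2p(q)/p_1(q)$. Then $\rho=0$ on $(1,\infty)$, while on $(0,1)$,
\[
\frac1{\rho(q)}=\int_0^1v^{1/w}\Big(\frac{\log(1/q)}{\log(1/q)+\log(1/v)}\Big)^{1/2}dv .
\]
So $\rho$ increases strictly from $1+1/w$ to $\infty$ on $(0,1)$. With $r=e^{-z}$, we have $f(z)=r\int qp(q)e^{-rq}dq=r^2\int_0^\infty p_1(q)e^{-rq}dq$. Differentiating the first expression gives, for any real $x$,
\begin{equation}\label{eqn:laplace}
f'(z)-xf(z)=r^2\int_0^\infty(\rho(q)-1-x)\,p_1(q)\,e^{-rq}\,dq .
\end{equation}
The Laplace transform of a function with $j$ sign changes has at most $j$ zeros on $(0,\infty)$ \citep[Part V, Problem 80]{PS}. Hence $A_f$ takes each value $x>1/w$ at most twice, and each other value at most once.

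As $z\to\infty$, $A_f\to-1$. As $z\to-\infty$, the integrals concentrate near $q=0$, so $A_f\to1/w$. This limit is approached from above: when $x=1/w$, the positive contribution of $(0,1/2)$ to \eqref{eqn:laplace} eventually dominates the negative contribution of $(1,\infty)$. Thus $A_f$ has a global maximum above $1/w$, at some $z_1$. It takes every value in $(1/w,A_f(z_1))$ on both sides of $z_1$, and every value in $(-1,1/w]$ on the right. These exhaust the permitted solutions, so $A_f$ is strictly increasing before $z_1$ and strictly decreasing after it.

Next, $F\cdot(A_f-A_F)=FA_f-f$ has derivative $FA_f'$. It tends to $0$ at $-\infty$ and to $-1$ at $+\infty$. So $A_f-A_F$ crosses once, at a finite $z_2>z_1$. Also $A_F'=A_F(A_f-A_F)$, and $A_F(-\infty)=1/w$ by l'H\^opital's rule. On $(-\infty,z_2]$ we therefore have $A_f\ge A_F>1/w$, and \eqref{eqn:logder} exceeds $(n-\lambda)/w>0$. On $[z_2,\infty)$ both $A_f$ and $A_F$ are strictly decreasing. So \eqref{eqn:logder} crosses once.
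\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:U}]
Take $\lambda\in(1,\lambda^*]$ with $\lambda<n$. By Lemma \ref{lem:basic}(4), Lemma \ref{lem:unimodal} applies. Since $e^{\xi Z}=e^{-(\lambda-1)X}$, a change of scale followed by \eqref{eqn:stein} gives, for $\varphi\in\{g,h\}$,
\begin{equation}\label{eqn:tilt}
E[e^{\xi Z}\varphi(Z)(k-\lambda R)]=\lambda^{-k/2}E[\varphi(-bX)(k-2X)]=bk\lambda^{-k/2}E[\varphi'(-bX_+)].
\end{equation}
Take $\varphi=h$. Since $G(\lambda)\ge0$, we get $E[h'(-bX_+)]\ge0$. In particular, the crossing point $z_0$ of $h'$ is not $-\infty$.

We claim that $E[h'(y-bX_+)]>0$ for all $y<0$. This is immediate if $y\le z_0$. If $z_0<y<0$, the density of $y-bX_+$ relative to that of $-bX_+$ is proportional to $(1-y/z)_+^{k/2}$ at $z<0$. This ratio is non-increasing and not constant, so the claim follows from \eqref{eqn:sc}.

Since $g(z)=\int_{-\infty}^0e^{\xi y}h(z+y)\,dy$, the claim gives $E[g'(-bX_+)]>0$. By \eqref{eqn:tilt}, $E[\Psi(Z)(k-\lambda R)]>0$, which says that $\lambda U(\lambda)<1$.

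Finally, suppose $\lambda^*\ge n$. Then for all $\lambda\in(1,n)$,
\[
1/\lambda>U(\lambda)\ge1-b+bH(\lambda)\ge H(\lambda).
\]
Letting $\lambda\uparrow n$ gives $H(n)\le1/n$. This is impossible, because the weights are almost surely unequal. So $\lambda^*<n$, and the argument above covers all of $(1,\lambda^*]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
By Lemmas \ref{lem:basic} and \ref{lem:U}, Lemma \ref{lem:unimodal} applies at $\lambda^*$. A change of scale gives
\[
E[\psi(Z)D]=\lambda^{-k/2}\,\Theta(w/\lambda'),\qquad \Theta(v):=E[h(-vX)].
\]
So we must show that $\Theta$ has its unique maximum at $v=b$. We have $\Theta'(v)=-\frac k2E[h'(-vX_+)]$. By \eqref{eqn:tilt} and $G(\lambda^*)=0$, this vanishes at $v=b$, so $h'$ crosses at a point of $(-\infty,0)$. The density of $-vX_+$ relative to that of $-bX_+$ is proportional to $e^{z(1/v-1/b)}$. It is strictly decreasing in $z$ if $v>b$ and strictly increasing if $v<b$. By \eqref{eqn:sc}, $\Theta'<0$ on $(b,\infty)$ and $\Theta'>0$ on $(0,b)$.
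\end{proof}

\section{Proofs of Propositions \ref{pro:H} and \ref{pro:size}}\label{app:size}

\begin{proof}[Proof of Proposition \ref{pro:H}]
Lemmas \ref{lem:basic}(4) and \ref{lem:U} give $1/(1+b\lambda^*)<U(\lambda^*)<1/\lambda^*$. Substitute \eqref{eqn:eq} and rearrange.
\end{proof}

Let $T:=\sum_oQ_o$ and $\mu:=E[Q]=(1+w)^{-k/2}$. Since $0\le Q_o\le1$, Chernoff's bound gives, for $\delta\in(0,1)$,
\begin{equation}\label{eqn:chernoff}
\Pb(T\le(1-\delta)n\mu)\le e^{-\delta^2n\mu/2}.
\end{equation}
The same holds for $S$ with $n-1$ in place of $n$.

\begin{lemma}\label{lem:Hbounds}
For all $\lambda>0$, $\ e^{kJ(U(\lambda))}\le nH(\lambda)\le2(1+w)^{k/2}$.
\end{lemma}

\begin{proof}
Let $\tilde E$ be expectation under the law with density $n\alpha^1$. Then $\tilde E[\alpha^1]=H$ and $\tilde E[X]=kU/2$. For $x>-1$, two applications of Jensen's inequality give
\[
\log(nH)\ge\tilde E[\log(n\alpha^1)]\ge-x\tilde E[X]-\log E[e^{-xX}]=\tfrac k2\big(\log(1+x)-xU\big).
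\]
Taking $x=1/U-1$ proves the first bound. For the second, $\sum_o(\alpha^o)^2\le\max_o\alpha^o\le\min\{1,1/T\}\le2/(1+T)$. Since $u^Q\le1-Q+Qu$ for $u\in(0,1]$,
\[
E\Big[\frac1{1+T}\Big]=\int_0^1(E[u^Q])^n\,du\le\int_0^1(1-\mu+\mu u)^n\,du\le\frac1{n\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:size}]
Write $\lambda=\lambda^*$. With $b=1$ we have $1/(1+\lambda)<U=H<1/\lambda$.

\textsc{Step 1: non-asymptotic bounds.} Since $J$ decreases on $(0,1]$, Lemma \ref{lem:Hbounds} gives $kJ(1/\lambda)<\log(n/\lambda)$. This is the inequality in part 3. Also
\begin{equation}\label{eqn:Jlower}
kJ(1/\lambda)+\log\lambda\ge\tfrac{k+2}2(\log\lambda-1),
\end{equation}
so $\lambda<e\,n^{2/(k+2)}$. The other half of the lemma gives $(1+\lambda)^{(k+2)/2}>n/2$. As $2\lambda>1+\lambda$, we get $\lambda>\frac14n^{2/(k+2)}$. This proves part 1.

\textsc{Step 2: fixed $k$.} By part 1, $n\mu$ is of order $n^{2/(k+2)}$. We have $H=nE[Q^2/(Q+S)^2]$ with $Q$ and $S$ independent. By Jensen's inequality and \eqref{eqn:chernoff}, for any $\delta\in(0,1)$,
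\[
\frac{nE[Q^2]}{(1+n\mu)^2}\le H\le\frac{nE[Q^2]}{((1-\delta)(n-1)\mu)^2}+ne^{-\delta^2(n-1)\mu/2}.
\]
The last term vanishes faster than any power of $n$, and $E[Q^2]=(1+2\lambda)^{-k/2}$. Hence $H\sim(\lambda/2)^{k/2}/n$. Since also $H\sim1/\lambda$, part 2 follows.

\textsc{Step 3: setting up the uniform limit.} Suppose the limit in part 3 fails. Then for some $\delta>0$ there is a sequence of pairs $(n,k)$ with $n\to\infty$ and
\[
kJ(1/\lambda)+\log\lambda\le(1-3\delta)\log n .
\]
By \eqref{eqn:Jlower} and part 1, the left side is at least $\log n-\frac{k+2}2(1+\log4)$. So $k/\log n$ is bounded away from zero. Consequently $\sigma:=\sqrt{(\log n)/k}$ is bounded, and so is $\lambda$, by part 1. Below, $n$ is large, and $c$ and $C$ are positive constants that do not depend on the position in the sequence.

For a small constant $\eta>0$, put $u_j:=1/\lambda-j\eta\sigma$ for $j=0,\dots,3$. Since $J(u)\ge(1-u)^2/4$ on $(0,1]$, we have $1-u_0\le2\sigma$. So $|J'|\le C\sigma$ on $[u_3,u_0]$, uniformly in small $\eta$. We can therefore fix $\eta$ so that
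\[
u_3\ge c,\qquad kJ(u_2)\le(1-2\delta)\log n,\qquad 1/u_2\le\lambda+1/2 .
\]
The density $\chi$ of $R$ satisfies $\chi(ku)=a_ku^{-1}e^{-kJ(u)}$, where $a_k\sim(4\pi k)^{-1/2}$ by Stirling's formula. Integrating over $u\in[u_2-k^{-1/2},u_2]\subset[u_3,u_2]$ gives
\begin{equation}\label{eqn:p}
p_*:=\Pb(R\le ku_2)\ge c\,e^{-kJ(u_2)-C\sqrt{\log n}}\ge n^{\delta-1}.
\end{equation}

\textsc{Step 4: sources with large errors are negligible.} Let $W:=(R-ku_1)_+$, and let $I$ count the $o\ge2$ with $R_o\le ku_2$. Then $I$ is binomial and independent of $R$, with
\[
E[1\{I\ge1\}/I]\le2E[1/(1+I)]\le 2/(np_*),\qquad \Pb(I=0)\le e^{-n^\delta/2}.
\]
On $\{I\ge1\}$ we have $\alpha^1\le e^{-\lambda(R-ku_2)/2}/I$. The derivative of $J(u)+\lambda u/2$ is at least $1/4$ for $u\ge u_2$. So for $r\ge ku_2$,
\[
e^{-\lambda(r-ku_2)/2}\chi(r)\le Ce^{-kJ(u_2)}e^{-(r-ku_2)/4}.
\]
Combining these bounds with \eqref{eqn:p} and $\sigma k\ge c\log n$,
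\[
nE[\alpha^1W1\{I\ge1\}]\le C\exp\big(C\sqrt{\log n}-\eta\sigma k/4\big)\to0 .
\]

On $\{I=0\}$ we use two crude bounds. First, $E[W]\le\sqrt{2k}+k(1-u_1)\le C\sigma k$. Second, given the rivals' errors, the integral of $\alpha^1(1-\alpha^1)$ over the values $r$ of $R$ is at most $2/\lambda$. Also $\sup_r(r-k)_+\chi(r)\le C$, because $J(u)\ge(1-1/u)^2/4$ for $u\ge1$. Thus
\[
E[\alpha^1(1-\alpha^1)W\mid R_2,\dots,R_n]\le2\sup_r(r-ku_1)_+\chi(r)\le C+C\sigma\sqrt k\le C\sqrt{\log n}.
\]
Adding the contributions of the two events, we obtain
\begin{equation}\label{eqn:negligible}
nE[\alpha^1W]=o(\sigma k),\qquad nE[\alpha^1(1-\alpha^1)W]=o(1).
\end{equation}

\textsc{Step 5: conclusion.} The first estimate in \eqref{eqn:negligible} gives $U\le u_1+o(\sigma)$, so $1-H=1-U\ge\eta\sigma/2$. We also have $R-k/\lambda\le W-\eta\sigma k$. By Lemma \ref{lem:basic}(2) and the second estimate,
\[
0=nE[\alpha^1(1-\alpha^1)(R-k/\lambda)]\le o(1)-\eta\sigma k(1-H)\le o(1)-\tfrac12\eta^2\log n,
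\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:remedies}]
(1) If $k/\log n\to\infty$, then $J(1/\lambda^*)<(\log n)/k\to0$, so $\lambda^*\to1$. The rate follows from Proposition \ref{pro:size}(3) and $J(1/\lambda)\sim(\lambda-1)^2/4$. Conversely, suppose that $\lambda^*\to1$ along a subsequence with $k\le C\log n$. Then $n\to\infty$ along it, because $\lambda^*>1$ for each fixed pair $(n,k)$. But then $kJ(1/\lambda^*)+\log\lambda^*=o(\log n)$, contradicting Proposition \ref{pro:size}(3).

(2) The bound follows from Proposition \ref{pro:H}. Since $w$ is then bounded, Lemma \ref{lem:Hbounds} gives $H^*\to0$ for fixed $k$. Both bounds in Proposition \ref{pro:H} therefore tend to $1/(1-b)$.
\end{proof}

\section{Proofs of Propositions \ref{pro:pool} and \ref{pro:stop}}\label{app:PM}

\begin{proof}[Proof of Proposition \ref{pro:pool}]
(1) We have $\mathcal V(\lambda)=k\log(\lambda\kappa)+2E[\log(T/n)]$. So $\mathcal V'(\lambda)=k(1/\lambda-U(\lambda))$, which is positive on $(1,\lambda^*]$ by Lemma \ref{lem:U}.

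(2) Under any strategy, $(2\pi)^{-k/2}E[e^{\EV(o)/2}]$ is the integral of a probability density against the $N(0,I_k/\kappa)$ density. It is therefore at most $(\kappa/2\pi)^{k/2}$, and Jensen's inequality gives the upper bound. For the limits, write
\[
\mathcal V(\lambda)=k\log\frac{\lambda\kappa}{1+\lambda}+2E\Big[\log\frac T{n\mu}\Big].
\]
The last expectation is at most zero by Jensen's inequality. Outside the event in \eqref{eqn:chernoff}, the logarithm is at least $\log(1-\delta)$. On that event it is at least $-\lambda X-\log n$. For $\lambda\in\{1,\lambda^*\}$ we have $\lambda<n$, and $n\mu$ grows like a power of $n$. By the Cauchy--Schwarz inequality, the negative contribution of the event vanishes. Since $\delta$ is arbitrary, the expectation tends to zero. Finally, $\lambda^*\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:stop}]
Construct all panels from one sequence of signals and one array of potential outcomes $Y_s(d)$. The PM's aggregated posterior for $\theta(d)$ is the Bayes update of the pooled prior. That prior is the empirical law of the signals convolved with $N(0,1/(\lambda\kappa))$. Almost surely it converges weakly to $N(\theta(d),1/\bar\kappa)$, where $\bar\kappa=\kappa/2$ under honesty and $\bar\kappa=\kappa$ in equilibrium.

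Since $N_t(d)\ge1$, the first two posterior moments are ratios of prior integrals of bounded continuous functions, so they converge too. There are finitely many assignment sequences of length $t$, so the convergence is uniform over them. Let $W_t(d):=\sum_{s\le t}(Y_s(d)-\theta(d))1\{d\text{ is assigned at }s\}$. Then almost surely,
\begin{equation}\label{eqn:limits}
\zeta^\alpha_t(d)-\theta(d)=\frac{W_t(d)}{N_t(d)+\bar\kappa}+o(1),\qquad
\tilde c_t(d)=\frac{\gamma\sqrt t}{N_t(d)+\bar\kappa}+o(1),
\end{equation}
while $c_t(d)=\gamma\sqrt t/(N_t(d)+\lambda\kappa)$ exactly. Under any assignment rule, $\exp(xW_t(d)-x^2t/2)$ is a supermartingale for each real $x$. Hence $\Pb(\pm W_t(d)>x\sqrt t)\le e^{-x^2/2}$ for each sign and each $x>0$.

(3) On $\mathcal E_t$, some $d\ne M$ satisfies
\[
\big(\zeta^\alpha_t(d)-\theta(d)-\tilde c_t(d)\big)+\big(\theta(M)-\zeta^\alpha_t(M)-\tilde c_t(M)\big)>\Delta .
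\]
One of the two terms exceeds $\Delta/2$. By \eqref{eqn:limits}, outside an event of vanishing probability, either $W_t(d)>\gamma\sqrt t$ for some $d\ne M$ or $-W_t(M)>\gamma\sqrt t$. A union bound gives the claim.

(1) Under honesty, $c_t(d)\ge(\gamma/2)\sqrt t/(N_t(d)+\bar\kappa)$. The same argument applies with $\gamma/2$ in place of $\gamma$.

(2) In equilibrium $c_B(d)\to0$. The limits of the $\zeta^\alpha_B(d)$ in \eqref{eqn:limits} are almost surely distinct. So for all large $n$ the rule stops at $B$ and adopts the treatment with the largest limit. If $M=1$, the limit of $\zeta^\alpha_B(1)-\zeta^\alpha_B(0)$ is Gaussian with mean $\Delta$ and variance $B/(B/2+\kappa)^2$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:finite}]
Let $v:=1/(\lambda\kappa)+1/N$ and $x_o:=\bar Y-s^o$, so that the weights are proportional to $e^{-x_o^2/(2v)}$. The derivative of an expert's payoff in her own $\log(1/v)$, multiplied by $2n$, is
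\[
E\sum_o\alpha^o(1-\alpha^o)(1-x_o^2/v)\ \ge\ 1-E\sum_o(\alpha^o)^2-E\sum_o\alpha^ox_o^2/v .
\]
Take any sequence with $n\to\infty$ and $\lambda\le\bar\lambda$, and pass to a subsequence on which $v$ converges in $(1/N,\infty]$. Given $\bar Y$, the $x_o$ are IID $N(\bar Y-\theta,1/\kappa)$, so the law of large numbers applies. Also $\sum_o\alpha^ox_o^2\le n^{-1}\sum_ox_o^2$, which gives uniform integrability. The first expectation on the right tends to zero. The second tends to zero if $v\to\infty$. Otherwise it tends to
\[
\frac1{1+\kappa v}+\frac{\kappa v}{1+\kappa v}\cdot\frac{\kappa/N}{1+\kappa v},
\]
evaluated at the limiting $v$, and this is less than one because $v>1/N$. The derivative is therefore positive for all large $n$.
\end{proof}

\end{document}
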